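\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Preconditioned convection-diffusion-reaction problems with a one-point
spectrum and the logarithmic defect of patch-wise eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.}
The eigenvalues of a Laplace-preconditioned scalar diffusion problem can be
paired one-to-one with intervals computed on nodal patches. Gaynutdinova et
al.~asked for an analogue with rectangles for convection-diffusion-reaction
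problems. We study how much the rectangles must be enlarged to admit a pairing.
For every number $N=n^2\ge4$ of unknowns we construct a linear finite element
problem on the unit square whose preconditioned matrix has only one distinct
eigenvalue. Its convection and reference data are constant in space but depend
on the mesh. All rectangles have half-height $\beta$ and width below $4\beta$,
yet the proportion of those containing the eigenvalue tends to zero. The
farthest one is at distance $(\frac{\sqrt2}{3j_0}\ln N+O(1))\beta$, where $j_0$
is the first positive zero of the Bessel function $J_0$. Up to $O(\beta)$, this
is the worst case in a family with separable monotone coefficients. The result
rests on a sharp form of Kahan's perturbation theorem for a real piecewise
monotone diagonal perturbed by the central difference matrix.

\section{Introduction}

We determine a limit to the local estimation of individual eigenvalues of
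preconditioned non-symmetric finite element matrices. For scalar diffusion
preconditioned by the Laplacian, Gergelits et al.~\cite[Theorem~3.1]{G} paired
the eigenvalues one-to-one with the intervals spanned by the coefficient on the
supports of the basis functions. Bounds to all ordered eigenvalues of more
general symmetric problems were given in~\cite{LPZ}. Gaynutdinova et
al.~\cite{GLPVZ} then considered
$\mathsf P^{-1}(\mathsf A+\mathsf B)\in\mathbb R^{N\times N}$, with $\mathsf A$
symmetric, $\mathsf B$ skew-symmetric and $\mathsf P$ symmetric positive
definite. The extreme generalized eigenvalues of the element matrices around
node $j$ define a rectangle in the complex plane,
\[
R_j=[(\alpha_{\min})_j,(\alpha_{\max})_j]\times[-(\beta_{\max})_j,(\beta_{\max})_j].
\]
They proved that the smallest axis-parallel rectangle containing all $R_j$
contains the spectrum. They also gave a $4\times4$ matrix with two eigenvalues
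slightly outside $\bigcup_jR_j$, and asked whether a modified version of the
symmetric result holds; see \cite[Lemma~2.6, Remark~2.7, Section~5]{GLPVZ}.

Bounds to individual eigenvalues come from the pairing, which is stronger than
inclusion in the union. We therefore study the {\it pairing defect}
\[
\mathcal E=\min_{\pi}\max_{j}\ {\rm dist}(\lambda_{\pi(j)},R_j),
\]
where $\lambda_1,\dots,\lambda_N$ are the eigenvalues and $\pi$ runs over
permutations. Its natural unit is $\beta=\max_j(\beta_{\max})_j$.

An upper bound follows from a theorem of Kahan~\cite{K75}: if $\mathsf H$ is
Hermitian of order $N$, the eigenvalues of $\mathsf H$ and
$\mathsf H+\mathsf E$ can be matched within $(\log_2N+2.038)\Vert\mathsf E\Vert$.
The proof of \cite[Lemma~2.6]{GLPVZ} gives
$\Vert\mathsf P^{-1/2}\mathsf B\mathsf P^{-1/2}\Vert\le\beta$. Hence
\begin{equation}\label{kahan}
\mathcal E\le(\log_2N+2.038)\,\beta
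\end{equation}
whenever the eigenvalues of $\mathsf P^{-1}\mathsf A$ can be paired with the
patch intervals. For general matrices the best factor in Kahan's theorem is
asymptotic to $\frac2\pi\ln N$~\cite{K73,Sch}. The classical examples, however,
are full matrices. They leave open whether $\mathcal E=O(\beta)$ for a scalar
differential equation on a regular mesh.

We show that this is false, and that the order of~\eqref{kahan} cannot be
improved. We use linear elements on a uniform triangulation of the unit square
with step $h$, constant convection, and constant reference data with a reaction
coefficient of order $h^{-2}$. In a family of such problems with separable
monotone coefficients, Theorem~\ref{thmFE} gives
\[
\sup\frac{\mathcal E}{\beta}=\frac{\sqrt2}{3j_0}\ln N+O(1),\qquad j_0=2.4048\ldots
\]
In the example that attains this value, all $N$ eigenvalues coincide and all
but $o(N)$ rectangles contain no eigenvalue. The P\'eclet number can tend to
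zero while the coefficient contrast stays bounded.

The family reduces to a real diagonal plus the central difference matrix. For
a diagonal with a bounded number of monotone pieces, we find the worst
displacement of each ordered real part up to an additive constant
(Theorems~\ref{thmUp} and~\ref{thmProfile}). The constant $2/\pi\approx0.637$ is
then replaced by $1/j_0\approx0.416$. The extremal matrix is nilpotent. It also
gives the exact constants in a bound for partial sums of the diagonal of any
complex tridiagonal matrix with off-diagonal products of modulus at most one
(Theorem~\ref{thmExtr}).

The existence of this nilpotent matrix is not new. It follows from Rietsch's
work on totally positive Toeplitz matrices~\cite{R03,R06}, and the corresponding
solutions of the Toda lattice with any real spectrum appear in
O'Connell~\cite{OC}. We give a different construction because we need
monotonicity properties of the diagonal. Equivalent Schr\"odinger matrices with
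imaginary potentials were computed for small orders by Znojil~\cite{Z}, who
found the passage to large orders out of reach. Our trace formula is a
quantitative version of the moment method for slowly varying
matrices~\cite{KMS}; see~\cite{Sh} for the non-normal setting. To our knowledge,
the asymptotics of the diagonal, the matching upper bound and the finite element
example have not appeared before.

Section~\ref{secT} contains the results on tridiagonal matrices.
Section~\ref{secFE} applies them to the Galerkin method and gives an algorithm
and an explicit example. The last section lists the restrictions and open
problems.

Matrices are printed in sans serif. The spectral and trace norms are
$\Vert\cdot\Vert$ and $\Vert\cdot\Vert_1$. Eigenvalues are counted with algebraic
multiplicity, and inequalities between vectors are componentwise. The letter $C$
denotes absolute positive constants which may change from line to line.

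\section{Eigenvalue bounds for tridiagonal matrices}\label{secT}

Let $\mathsf K\in\mathbb R^{n\times n}$ have the entries $\mathsf K_{k,k+1}=1$,
$\mathsf K_{k+1,k}=-1$ and zeros elsewhere, so that $\Vert\mathsf K\Vert<2$. For
$d\in\mathbb R^n$ put
\[
\mathsf T(d)={\rm diag}(d)+\mathsf K .
\]
We write $d^\downarrow_1\ge\dots\ge d^\downarrow_n$ for the sorted entries of $d$,
and $\mu_1\ge\dots\ge\mu_n$ for the real parts of the eigenvalues. For
$0\le t\le1$, the spectrum of ${\rm diag}(d)+t\mathsf K$ lies in the open discs
of radius $2$ centred at the $d_k$. Continuity in $t$ therefore gives
\begin{equation}\label{gap}
\#\{k;\ \mu_k>d_j^\downarrow-2\}=j\qquad\text{if }j=n\text{ or }
d^\downarrow_j-d^\downarrow_{j+1}\ge4 .
\end{equation}

\subsection{Matrices with a prescribed spectrum}

Vectors $w=(w_1,\dots,w_{n-1})$ are completed by $w_0=w_n=0$. We write
$\Delta w_k=w_{k-1}-2w_k+w_{k+1}$ and denote by $\mathsf L$ the positive definite
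matrix of $-\Delta$. Dots are derivatives in $t$. We need two maximum
principles.

\begin{lem}\label{lemMax}
{\rm(a)} Let $\mathcal I=[0,\ell]$ or $[0,\infty)$. For $k=1,\dots,n-1$, let
$V_k\in C^2(\mathcal I)$, and let $v_k:\mathcal I\to[-\infty,\infty)$ be
continuous, and $C^2$ where finite. Assume that
\[
\ddot V_k+e^{\Delta V_k}\le0,\qquad
\ddot v_k+e^{\Delta v_k}\ge0\quad\text{where }v_k\text{ is finite}.
\]
Assume also $v\le V$ at the finite endpoints and, if $\mathcal I$ is unbounded,
$\limsup_{t\to\infty}(v_k-V_k)/t\le0$. Then $v\le V$.

{\rm(b)} Let $y_1,\dots,y_m\in C^2[0,\infty)$ satisfy $y(0)=0$,
$\limsup_{t\to\infty}y_k/t\le0$ and $\ddot y\ge\mathsf Mz$. Here $z_k(t)$ has
the sign of $y_k(t)$, and $\mathsf M$ has nonpositive off-diagonal entries and
nonnegative column sums. Then $y\le0$, and hence $\dot y(0)\le0$.
\end{lem}
\begin{proof}
Put $\psi(t)=t+\ln(1+t)$, so that $\ddot\psi<0$.

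If (a) fails, then for a small $\varepsilon>0$ the function
$v_k-V_k-\varepsilon\psi$ has a positive maximum over $k$ and $t$, attained at
an interior $t$. There $v_{k\pm1}-V_{k\pm1}\le v_k-V_k$, also for the indices
$0$ and $n$. Thus $\Delta v_k\le\Delta V_k$ and
$\ddot v_k-\ddot V_k\ge0>\varepsilon\ddot\psi$, which is impossible at a maximum.

If (b) fails, then for a small $\varepsilon>0$ the function
$\sum_{k\in J}y_k-\varepsilon\psi$ has a positive maximum over all index sets
$J$ and all $t$. It is attained at some $t>0$ with $J=\{k;\ y_k(t)>0\}$. The sum
$\sum_{k\in J}\mathsf M_{ki}$ is nonnegative for $i\in J$ and nonpositive for
$i\notin J$. Hence $\sum_{k\in J}\ddot y_k(t)\ge0>\varepsilon\ddot\psi(t)$, again
a contradiction.
\end{proof}

\begin{lem}\label{lemExist}
For any real $\lambda_1\ge\dots\ge\lambda_n$ there are $d_1\ge\dots\ge d_n$ such
that $\mathsf T(d)$ has the eigenvalues $\lambda_1,\dots,\lambda_n$.
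\end{lem}
\begin{proof}
Let $n\ge2$. We first solve, on $[0,\infty)$ and for $k=1,\dots,n-1$, the Toda
system
\begin{equation}\label{toda}
\ddot w_k=-q_k,\qquad 0\le w_k\le k(n-k)\ln(1+t),
\end{equation}
where $q_k=e^{u_k}$ and $u_k=(\lambda_{k+1}-\lambda_k)t+\Delta w_k$.

The functional $\int_0^\ell(\frac12\dot w^T\mathsf L\dot w+\sum_kq_k)\,\dd t$ is
convex, continuous and coercive on $H_0^1(0,\ell)^{n-1}$. Its minimizer solves
$\mathsf L(\ddot w+q)=0$. It is therefore smooth and concave, and so nonnegative.
It satisfies $\ddot w_k+e^{\Delta w_k}\ge0$. For $V_k=k(n-k)\ln(1+t)$ we have
\[
\ddot V_k+e^{\Delta V_k}=\frac{1-k(n-k)}{(1+t)^2}\le0,
\]
so $w\le V$ by Lemma~\ref{lemMax}(a). Thus $w$ and $\ddot w$, and hence $\dot w$,
are bounded on compact intervals uniformly in large $\ell$. By the
Arzel\`a--Ascoli theorem, a subsequence converges to a solution of~\eqref{toda}
as $\ell\to\infty$. Concavity and~\eqref{toda} give
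$0\le\dot w_k(t)\le w_k(t)/t\to0$. Hence each $q_k$ is integrable, and
$q(t_i)\to0$ along some sequence $t_i\to\infty$.

Put $d_k(t)=\lambda_k+\dot w_k-\dot w_{k-1}$ for $k=1,\dots,n$, and $q_0=q_n=0$.
Then
\[
\dot d_k=q_{k-1}-q_k,\qquad \dot u_k=d_{k+1}-d_k .
\]
Let $\mathsf X(t)$ be tridiagonal with diagonal $d_k(t)$, superdiagonal $1$ and
subdiagonal $-q_k(t)$, and let $\mathsf U(t)$ be its strictly lower part. The last
equations say that $\dot{\mathsf X}=\mathsf{XU}-\mathsf{UX}$, so the
characteristic polynomial of $\mathsf X$ is constant. Along $t_i$ it tends to
$\prod_k(z-\lambda_k)$. Thus $\mathsf X(0)=\mathsf T(d(0))$ has the required
eigenvalues.

Finally, $\ddot u=\mathsf Lq\ge\mathsf L(q-{\bf1})$, and $q_k-1$ has the sign of
$u_k$. Lemma~\ref{lemMax}(b) gives $\dot u(0)\le0$, that is,
$d_{k+1}(0)\le d_k(0)$.
\end{proof}

For $\lambda=0$, the solution of~\eqref{toda} is unique by
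Lemma~\ref{lemMax}(a). We denote it by $W$ and define
\begin{equation}\label{delta}
\delta_k=\delta_{n,k}=\dot W_k(0)-\dot W_{k-1}(0),\qquad k=1,\dots,n,
\end{equation}
with $\delta_{1,1}=0$. The matrix $\mathsf T(\delta)$ is nilpotent and $\delta$ is
nonincreasing. Uniqueness gives $W_k=W_{n-k}$, and so $\delta_{n+1-k}=-\delta_k$.
The next lemma will turn these nodal values into element values.

\begin{lem}\label{lemSplit}
For $n\ge2$ there are $s_0\ge\dots\ge s_n$ and $\zeta_k\in[0,4]$ such that
$s_{k-1}=\delta_k+\zeta_k$ and $s_k=\delta_k-\zeta_k$ for $k=1,\dots,n$.
\end{lem}
\begin{proof}
The gaps $g_k=\delta_k-\delta_{k+1}=-\dot u_k(0)$ satisfy $g_k=g_{n-k}\ge0$. Since
the spectrum is one point, \eqref{gap} gives $g_k<4$.

Fix $k$ with $2k+1\le n$, and put $y_j=u_j-u_{2k+1-j}$ and $z_j=q_j-q_{2k+1-j}$.
For $j=1,\dots,k$ we have
\[
\ddot y_j=2z_j-z_{j-1}-z_{j+1},\qquad z_0=-q_{2k+1}\le0,\qquad z_{k+1}=-z_k .
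\]
Lemma~\ref{lemMax}(b) gives $\dot y_k(0)\le0$, that is, $g_k\ge g_{k+1}$. By
symmetry, $g$ is nonincreasing up to the index $m=\lfloor n/2\rfloor$ and
nondecreasing from there on.

Set $\zeta_m=\zeta_{m+1}=g_m/2$ and define the other $\zeta_k$ by
$\zeta_k+\zeta_{k+1}=g_k$. For $k<m$, the inequalities
$0\le\zeta_{k+1}\le g_{k+1}\le g_k$ imply $0\le\zeta_k\le g_k$. For $k>m$, the
inequalities $0\le\zeta_k\le g_{k-1}\le g_k$ imply $0\le\zeta_{k+1}\le g_k$. By
induction, all $\zeta_k$ lie in $[0,4]$. The numbers $s_k$ are well defined
because $\delta_k-\zeta_k=\delta_{k+1}+\zeta_{k+1}$.
\end{proof}

The matrix $\mathsf T(\delta)$ is exactly extremal for every $n$. Within the class
of nilpotent matrices, a property of this kind is implicit in the
Perron--Frobenius construction of~\cite{R03}.

\begin{thm}\label{thmExtr}
Let $\mathsf X\in\mathbb C^{n\times n}$ be tridiagonal with
$|\mathsf X_{k,k+1}\mathsf X_{k+1,k}|\le1$ for all $k$, and let
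$\mu_1\ge\dots\ge\mu_n$ be the real parts of its eigenvalues. Then
\[
\sum_{j=1}^k(\re\mathsf X_{jj}-\mu_j)\le\sum_{j=1}^k\delta_j,\qquad k=1,\dots,n.
\]
For $\mathsf X=\mathsf T(\delta)$, equality holds for all $k$.
\end{thm}
\begin{proof}
Both sides vanish for $k=n$, so let $k<n$. Let $M_k(t)$ be the leading principal
minor of order $k$ of $\mathsf E=e^{t\mathsf X}$, with $M_0=1$. Let $M^{\rm r}$,
$M^{\rm c}$, $M^{\rm rc}$ be the minors obtained from $M_k$ by replacing the index
$k$ with $k+1$ in the rows, the columns, or both. Put
$S=\sum_{j\le k}\mathsf X_{jj}$. From $\dot{\mathsf E}=\mathsf{XE}=\mathsf{EX}$ we
get
\[
\dot M_k=SM_k+\mathsf X_{k,k+1}M^{\rm r}=SM_k+\mathsf X_{k+1,k}M^{\rm c},\qquad
\dot M^{\rm c}=SM^{\rm c}+\mathsf X_{k,k+1}M^{\rm rc}.
\]
The Desnanot--Jacobi identity $M_kM^{\rm rc}-M^{\rm r}M^{\rm c}=M_{k-1}M_{k+1}$
then yields the classical bilinear Toda equation
\[
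M_k\ddot M_k-\dot M_k^2=\mathsf X_{k,k+1}\mathsf X_{k+1,k}\,M_{k-1}M_{k+1}.
\]

Put $v_k=\ln|M_k|-t(\mu_1+\dots+\mu_k)$. Then $v_0=v_n=0$ and $v(0)=0$. Where
$v_k$ is finite,
\[
\ddot v_k\ge-e^{\Delta v_k+(\mu_{k+1}-\mu_k)t}\ge-e^{\Delta v_k}.
\]
The minor $M_k$ is an entry of the $k$-th compound of $e^{t\mathsf X}$. The
eigenvalues of its generator are sums of $k$ eigenvalues of $\mathsf X$, so
$\limsup_{t\to\infty}v_k/t\le0$. Lemma~\ref{lemMax}(a) gives $v\le W$. Hence
$\dot v_k(0)\le\dot W_k(0)$, which is the stated inequality. The equality case is
immediate.
\end{proof}

\subsection{A trace formula and a test function}

We say that $d\in\mathbb R^n$ has $p\ge1$ {\it monotone pieces} if there are
indices $1=k_0\le\dots\le k_p=n$ such that $d$ is monotone on each
$\{k_{i-1},\dots,k_i\}$. For $f$ analytic in a horizontal strip about $\mathbb R$
of half-width greater than $2$, define
\[
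\widetilde f(y)=\frac1\pi\int_0^\pi f(y+2\ii\cos\varphi)\,\dd\varphi
=\sum_{m\ge0}\frac{(-1)^m}{m!^2}f^{(2m)}(y),\qquad y\in\mathbb R .
\]
For $f(z)=e^{sz}$ this gives $\widetilde f(y)=J_0(2s)e^{sy}$.

\begin{lem}\label{lemTrace}
Let $f$ be as above, let $d$ have $p$ monotone pieces, and let
$\mathcal I=[\min d_k,\max d_k]$. Then
\[
\Big|\tr f(\mathsf T(d))-\sum_{k=1}^n\widetilde f(d_k)\Big|\le
\sum_{m\ge1}\frac{2m}{m!^2}\Big(p\int_{\mathcal I}|f^{(2m+1)}|
+\max_{\mathcal I}|f^{(2m)}|\Big).
\]
\end{lem}
\begin{proof}
Use Cauchy's formula on the curve at distance $2$ from $\mathcal I$, and expand
the resolvent in powers of $\mathsf K$. The series converges because
$\Vert\mathsf K\Vert<2$. It gives
\[
f(\mathsf T(d))_{kk}=\sum_{m\ge0}(-1)^m\sum f[d_{i_0},\dots,d_{i_{2m}}].
\]
The brackets denote divided differences, and the inner sum runs over walks with
steps $\pm1$ in $\{1,\dots,n\}$ and $i_0=i_{2m}=k$. There are at most
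$\binom{2m}m$ such walks, with equality for all but at most $2m$ values of $k$.
The missing walks account for the term with $\max|f^{(2m)}|$.

Let $\mathcal I_{k,m}$ be the interval spanned by the $d_j$ with $|j-k|\le m$. By
the Hermite--Genocchi formula, $(2m)!\,f[d_{i_0},\dots,d_{i_{2m}}]$ is an average
of $f^{(2m)}$ over points of $\mathcal I_{k,m}$. It therefore differs from
$f^{(2m)}(d_k)$ by at most $\int_{\mathcal I_{k,m}}|f^{(2m+1)}|$. A level $y$
different from all $d_j$ is crossed by at most $p$ pairs $(d_j,d_{j+1})$, and
each pair lies in at most $2m$ of the windows $\{k-m,\dots,k+m\}$. So $y$ belongs
to at most $2mp$ intervals $\mathcal I_{k,m}$. Summing over $k$ and $m$ completes
the proof.
\end{proof}

Both the upper and the lower estimates use the same test function,
\[
F(z)=\frac1{1+e^{-\theta z}},\qquad\theta=\frac{j_0}2 .
\]
Its poles are $\pm\ii\omega_l$, where $\omega_l=(2l+1)\pi/\theta>2.6$ for $l\ge0$.
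The rate $\theta$ is chosen so that averaging removes the leading term
$e^{\theta y}$ as $y\to-\infty$. The key point is that $\widetilde F$ is still
nonnegative, although $\re F$ changes sign in the strip $|\im z|<2$.

\begin{lem}\label{lemF}
{\rm(a)} We have $0\le\widetilde F\le1$ on $\mathbb R$,
$\widetilde F(y)\ge\frac12$ for $y\ge0$, and $\widetilde F(y)\le2e^{2\theta y}$
for $y\le-1$.

{\rm(b)} If $d$ has $p$ monotone pieces, then
$|\tr F(\mathsf T(d))-\sum_k\widetilde F(d_k)|\le Cp$.

{\rm(c)} Let $\mathsf X,\mathsf Y$ be real matrices whose skew-symmetric parts
have norm at most $2$. Then
$\Vert F(\mathsf X)-F(\mathsf Y)\Vert_1\le C\Vert\mathsf X-\mathsf Y\Vert_1$. If the
symmetric part of $\mathsf X$ is positive (negative) semi-definite, so is that of
$F(\mathsf X)-\frac12\mathsf I$.
\end{lem}
\begin{proof}
(a) Let $y<0$ and $r=e^{\theta y}$. Then
\[
\widetilde F(y)=\frac12-\frac12\int_0^\pi G(\cos\varphi)\chi(\varphi)\,\dd\varphi,
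\qquad G(c)=\frac{1-r^2}{1+2rc+r^2},
\]
where $\chi(\varphi)=\frac2\pi(j_0^2-\varphi^2)^{-1/2}$ on $(0,j_0)$ and $\chi=0$
on $(j_0,\pi)$. We compare $\chi$ with $1/\pi$ by the sign-change argument
of~\cite{KN}. The difference $\chi-1/\pi$ is orthogonal to $1$, and also to
$\cos\varphi$ because $J_0(j_0)=0$. It is positive on $(\varphi_0,j_0)$, where
$\varphi_0=(j_0^2-4)^{1/2}$, and negative on $(0,\varphi_0)\cup(j_0,\pi)$.

Let $G_1$ be the affine interpolant of $G$ at $\cos\varphi_0$ and $\cos j_0$. Since
$G$ is convex on $[-1,1]$, we have
$(G-G_1)(\cos\varphi)\,(\chi(\varphi)-1/\pi)\le0$. Therefore
\[
0\le\int_0^\pi G(\cos\varphi)\chi(\varphi)\,\dd\varphi
\le\frac1\pi\int_0^\pi G(\cos\varphi)\,\dd\varphi=1 .
\]
Thus $0\le\widetilde F(y)\le\frac12$ for $y<0$. The identity
$\widetilde F(y)+\widetilde F(-y)=1$ gives the first two claims. For $y\le-1$ we
have $r<\frac12$, and
$\widetilde F(y)=\sum_{m\ge2}(-1)^{m-1}J_0(mj_0)r^m\le2r^2$.

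(b) For $|\im z|\le\frac52$ we have $|F(z)|\le C$ and
$|F'(z)|\le Ce^{-\theta|\re z|}$. By Cauchy's estimates, both
$\max_{\mathbb R}|F^{(2m)}|$ and $\int_{\mathbb R}|F^{(2m+1)}|$ are at most
$C(2m)!(2/5)^{2m}$. The series $\sum_mm\binom{2m}m(2/5)^{2m}$ converges, so
Lemma~\ref{lemTrace} gives the claim.

(c) The partial fraction expansion of the hyperbolic tangent gives
\[
F(\mathsf X)-\tfrac12\mathsf I=\frac1\theta\sum_{l\ge0}
\big((\mathsf X-\ii\omega_l\mathsf I)^{-1}+(\mathsf X+\ii\omega_l\mathsf I)^{-1}\big).
\]
Each resolvent $\mathsf R$ here has norm at most $(\omega_l-2)^{-1}$. The first
claim follows from the resolvent identity and $\sum_l(\omega_l-2)^{-2}<\infty$.
The second follows from
$\mathsf R+\mathsf R^*=\mathsf R^*(\mathsf X+\mathsf X^T)\mathsf R$.
\end{proof}

\subsection{Sharp bounds to individual real parts}

\begin{thm}\label{thmUp}
If $d\in\mathbb R^n$ has $p$ monotone pieces, the real parts of the eigenvalues
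of $\mathsf T(d)$ satisfy
\[
-\frac2{j_0}\ln k-Cp\ \le\ d_k^\downarrow-\mu_k\ \le\ \frac2{j_0}\ln(n+1-k)+Cp,
\qquad k=1,\dots,n.
\]
\end{thm}
\begin{proof}
We first prove a counting inequality. Let $u\in\mathbb R$ and
$m_0=\#\{j;\ d_j<u\}$. Then any $m$ eigenvalues $\lambda_1,\dots,\lambda_m$ of
$\mathsf T=\mathsf T(d)$ satisfy
\begin{equation}\label{count}
\re\sum_{i=1}^mF(\lambda_i-u)\ge\frac{m-m_0}2-C_1p
\end{equation}
with an absolute constant $C_1$.

By a shift we may take $u=0$. Delete the entries of $\mathsf K$ which couple an
index with $d_j<0$ to an index with $d_j\ge0$. This changes $\mathsf T$ by at most
$2p$ in the trace norm. The result is a direct sum
$\mathsf T_-\oplus\mathsf T_+$, where $\mathsf T_-$ has order $m_0$ and carries
the negative diagonal entries. The matrix $\mathsf T_-$ splits into blocks of the
form $\mathsf T(d')$. Each monotone piece of $d$ meets at most one block, so the
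blocks have at most $p$ pieces in total. Lemma~\ref{lemF}(a,b) gives
$\tr F(\mathsf T_-)\ge-Cp$.

Let $\mathsf H_\pm$ be the symmetric part of $F(\mathsf T_\pm)-\frac12\mathsf I$. By
Lemma~\ref{lemF}(c), $\mathsf H_+$ is positive and $\mathsf H_-$ negative
semi-definite. By Schur's theorem, $\mathsf T$ has an invariant subspace of
dimension $m$ with the eigenvalues $\lambda_1,\dots,\lambda_m$. Let $\mathsf Q$ be
the orthogonal projector onto it. Using Lemma~\ref{lemF}(c) again, we get
\begin{align*}
\re\sum_{i=1}^mF(\lambda_i)=\re\tr(\mathsf QF(\mathsf T))
&\ge\frac m2+\tr\big(\mathsf Q(\mathsf H_-\oplus\mathsf H_+)\big)-Cp\\
&\ge\frac m2+\tr\mathsf H_--Cp .
\end{align*}
Since $\tr\mathsf H_-=\tr F(\mathsf T_-)-m_0/2$, this proves~\eqref{count}.

Now fix $k$ and put $M=\lceil2C_1p\rceil$. Suppose that some
$j\in\{k,\dots,k+M\}$ satisfies the condition in~\eqref{gap}. For the first such
$j$,
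\[
\mu_k\ge\mu_j>d_j^\downarrow-2\ge d_k^\downarrow-4M-2,
\]
and the upper bound holds.

Otherwise $k+M<n$, and $u=d^\downarrow_{k+M}$ satisfies $u\ge d_k^\downarrow-4M$
and $m_0\le n-k-M$. Apply~\eqref{count} to the $m=n+1-k$ eigenvalues with the
smallest real parts. Its right-hand side is at least $\frac12$. Since
$|F(z)|\le2e^{\theta\re z}$ for $\re z\le-1$, either $\mu_k>u-1$ or
$2me^{\theta(\mu_k-u)}\ge\frac12$. In both cases
$d_k^\downarrow-\mu_k\le\theta^{-1}\ln m+Cp$.

The lower bound is the upper bound applied to $\mathsf T(-d)=-\mathsf T(d)^T$.
\end{proof}

\begin{thm}\label{thmProfile}
{\rm(a)} For all $n$ and $1\le k\le(n+1)/2$,
\[
\Big|\delta_{n,k}-\frac2{j_0}\ln\frac nk\Big|\le C .
\]

{\rm(b)} As $n\to\infty$, the empirical distribution of
$\delta_{n,1},\dots,\delta_{n,n}$ converges weakly to the probability measure
$\nu$ with characteristic function $1/I_0(2\xi)$, where $I_0$ is the modified
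Bessel function. This measure has a density.

{\rm(c)} For every $n$ and $k$, each bound of Theorem~\ref{thmUp} with $p=1$ is
attained up to an absolute additive constant.
\end{thm}
\begin{proof}
(a) All eigenvalues of $\mathsf T(\delta)-u\mathsf I$ equal $-u$, so
Lemma~\ref{lemF}(b) gives
\begin{equation}\label{sumrule}
\Big|\sum_k\widetilde F(\delta_k-u)-nF(-u)\Big|\le C,\qquad u\in\mathbb R .
\end{equation}
Let $Z(u)=\#\{k;\ \delta_k\ge u\}$. By Lemma~\ref{lemF}(a) and~\eqref{sumrule},
\begin{equation}\label{Zup}
Z(u)\le2ne^{-\theta u}+C_2 .
\end{equation}
Since $k\le Z(\delta_k)$, this gives $\delta_k\le\theta^{-1}\ln(4n/k)$ for
$k\ge2C_2$. For smaller $k$ we use
$\delta_k\le\delta_1\le\theta^{-1}\ln n+C$, which follows from Theorem~\ref{thmUp}.

For the lower bound, let $u\ge0$ and let $\ell\ge1$ be an integer. Group the
$\delta_k<u-\ell$ into unit intervals. Then \eqref{sumrule}, Lemma~\ref{lemF}(a)
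and~\eqref{Zup} give
\begin{align*}
\tfrac12ne^{-\theta u}-C&\le Z(u-\ell)+\sum_{l\ge\ell}2e^{-2\theta l}Z(u-l-1)\\
&\le Z(u-\ell)+Ce^{-\theta\ell}ne^{-\theta u}+C .
\end{align*}
For a sufficiently large absolute constant $\ell$ we obtain
$Z(u-\ell)\ge\frac14ne^{-\theta u}-C_3$. If $n\ge4(k+C_3)$, take
$u=\theta^{-1}\ln\frac n{4(k+C_3)}$. Then $Z(u-\ell)\ge k$, so
$\delta_k\ge u-\ell\ge\theta^{-1}\ln(n/k)-C$. For the remaining $k\le(n+1)/2$, the
number $\ln(n/k)$ is bounded and $\delta_k\ge0$.

(b) Apply Lemma~\ref{lemTrace} to $f(z)=e^{\ii\xi z}$ with a fixed real $\xi$.
The interval $\mathcal I$ has length $2\delta_1=O(\ln n)$, so
\[
I_0(2\xi)\sum_ke^{\ii\xi\delta_k}=n+O(\ln n).
\]
L\'evy's continuity theorem gives the convergence. The limit has a density
because $1/I_0(2\xi)$ is integrable.

(c) Put $m=n+1-k$ and $d=(t,\dots,t,\delta_{m,1},\dots,\delta_{m,m})$, with $k-1$
entries equal to $t$. As $t\to\infty$, the polynomial
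$(-t)^{1-k}\det(z\mathsf I-\mathsf T(d))$ tends to $z^m$. Thus $m$ eigenvalues tend
to zero. By~\eqref{gap}, the other $k-1$ real parts tend to $+\infty$. Hence
$d_k^\downarrow-\mu_k\to\delta_{m,1}\ge\theta^{-1}\ln m-C$. Replacing $d$ by $-d$
treats the other bound.
\end{proof}

\begin{remark}
The proof of (b) applies to all matrices from Lemma~\ref{lemExist}. Let the
prescribed real eigenvalues be uniformly bounded and have a limit distribution
$\nu_0$. By Theorem~\ref{thmUp}, the interval $\mathcal I$ again has length
$O(\ln n)$. The diagonal entries therefore have the limit distribution
$\nu_0*\nu$. In this sense the diagonal shows the spectrum only after smoothing
by a fixed kernel.
\end{remark}

\section{Preconditioned Galerkin method with a one-point spectrum}\label{secFE}

We use the model problem of~\cite[Section~4]{GLPVZ},
\[
-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu=f\ \text{ in }\Omega=(0,1)^2,\qquad
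u=0\ \text{ on }\partial\Omega,
\]
with continuous piecewise linear elements and exact integration. Let $n\ge2$ and
$h=1/(n+1)$. Each square $(kh,kh+h)\times(lh,lh+h)$, $0\le k,l\le n$, is cut along
its diagonal of direction $(1,-1)$. The $N=n^2$ interior nodes $(kh,lh)$ are
labelled $(k,l)$. The preconditioner $\mathsf P$ is assembled from the reference
data
\[
a_{\rm p}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b_{\rm p}=0,\qquad
c_{\rm p}=\frac{12}{h^2}.
\]
We consider the family of problems
\begin{equation}\label{family}
a=\rho\,a_{\rm p},\qquad c=\rho\,c_{\rm p},\qquad b=\frac{24\eta}h(1,1)^T .
\end{equation}
Here $\eta>0$, and $\rho=r_k+r'_l$ on the square with indices $k,l$, where
$r_0,\dots,r_n$ and $r'_0,\dots,r'_n$ are positive monotone sequences. Since
$\nabla\cdot b=0$, the convective term contributes only to $\mathsf B$. As
suggested in~\cite{GLPVZ}, we omit it from the symmetric element matrices.

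\begin{lem}\label{lemFE}
Put $d_k=(r_{k-1}+r_k)/(2\eta)$ and $d'_l=(r'_{l-1}+r'_l)/(2\eta)$. Then
\[
\mathsf P=12\,\mathsf I,\qquad
\mathsf P^{-1}(\mathsf A+\mathsf B)=
\eta\big(\mathsf T(d)\otimes\mathsf I+\mathsf I\otimes\mathsf T(d')\big).
\]
The rectangle $R_{(k,l)}$ has centre $\eta(d_k+d'_l)$, width
$|r_{k-1}-r_k|+|r'_{l-1}-r'_l|$ and half-height $\beta=3\sqrt2\,\eta$.
\end{lem}
\begin{proof}
On a triangle $\tau$, list the vertex at the right angle first. The gradients of
the basis functions are $\pm h^{-1}$ times $(-1,-1)$, $(1,0)$, $(0,1)$, with the
upper sign on lower triangles. Hence
\[
\mathsf P_\tau=\frac12\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix}
+\frac12\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}=2\,\mathsf I,\qquad
\mathsf A_\tau=\rho|_\tau\,\mathsf P_\tau .
\]
The formula
$(\mathsf B_\tau)_{ij}=\frac{h^2}{12}\,b\cdot(\nabla\varphi_j-\nabla\varphi_i)$ gives
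\[
\mathsf B_\tau=\pm6\eta\begin{pmatrix}0&1&1\\-1&0&0\\-1&0&0\end{pmatrix}.
\]

Six triangles meet at the node $(k,l)$. Three lie in each adjacent column of
squares and three in each adjacent row. Thus $\mathsf P=12\,\mathsf I$, and
$\mathsf P^{-1}\mathsf A$ is diagonal with entries $\eta(d_k+d'_l)$. Each
horizontal or vertical edge belongs to two triangles, so $\mathsf B$ couples a node
to its right and upper neighbours with the weight $12\eta$. There is no coupling
along the diagonals.

The patch meets all four adjacent squares, which gives the centre and the width.
The eigenvalues of $\mathsf P_\tau^{-1}\mathsf B_\tau$ are $0$ and
$\pm3\sqrt2\,\eta\,\ii$. Removing boundary vertices cannot increase their largest
modulus, and every interior node belongs to a triangle with three interior
vertices. This gives the height.
\end{proof}

The extremal problem is obtained as follows.

\medskip
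{\bf Algorithm~1.} (Data with a one-point spectrum, for given $n\ge2$ and $\eta>0$.)
\begin{itemize}
\item[1.] Take $\delta$ from~\eqref{delta} and set $m=\lfloor n/2\rfloor$.
\item[2.] Set $s_m=(\delta_m+\delta_{m+1})/2$. Obtain the other numbers $s_k$ of
Lemma~\ref{lemSplit} from $s_{k-1}+s_k=2\delta_k$.
\item[3.] Choose $\lambda_0>-2\eta s_n$ and set $r_k=r'_k=\lambda_0/2+\eta s_k$
in~\eqref{family}.
\end{itemize}

\begin{thm}\label{thmFE}
Let $n\ge2$, $N=n^2$ and $c_*=\sqrt2/(3j_0)=0.1960\ldots$

{\rm(a)} Every problem of the family~\eqref{family} satisfies
$\mathcal E\le(c_*\ln N+C)\beta$.

{\rm(b)} The problem of Algorithm~1 belongs to this family, and all eigenvalues
of $\mathsf P^{-1}(\mathsf A+\mathsf B)$ equal $\lambda_0$. All rectangles have width
below $4\beta$. For $1\le k,l\le m\le n/2$,
\begin{equation}\label{far}
{\rm dist}(\lambda_0,R_{(k,l)})\ge\Big(c_*\ln\frac N{m^2}-C\Big)\beta .
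\end{equation}
In particular, $\mathcal E\ge(c_*\ln N-C)\beta$.

{\rm(c)} For the problem of Algorithm~1, the proportion of rectangles containing
an eigenvalue tends to zero as $n\to\infty$.
\end{thm}
\begin{proof}
(a) By Lemma~\ref{lemFE}, the eigenvalues are $\eta(\lambda_k+\lambda'_l)$, where
$\lambda_k$ and $\lambda'_l$ are the eigenvalues of $\mathsf T(d)$ and
$\mathsf T(d')$. Their imaginary parts have modulus below $4\eta<\beta$. The vectors
$d$ and $d'$ are monotone. By Theorem~\ref{thmUp}, we can number the eigenvalues so
that $\eta\re(\lambda_k+\lambda'_l)$ differs from the centre of $R_{(k,l)}$ by at
most
\[
2\eta\Big(\frac2{j_0}\ln n+C\Big)\le(c_*\ln N+C)\beta .
\]

(b) By Lemma~\ref{lemSplit}, the sequence $r$ is positive and monotone, and
$d_k=\lambda_0/(2\eta)+\delta_k$. Hence
\[
\mathsf P^{-1}(\mathsf A+\mathsf B)-\lambda_0\mathsf I=
\eta\big(\mathsf T(\delta)\otimes\mathsf I+\mathsf I\otimes\mathsf T(\delta)\big).
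\]
This is a sum of two commuting nilpotent matrices, so it is nilpotent. The
rectangle $R_{(k,l)}$ has centre $\lambda_0+\eta(\delta_k+\delta_l)$ and width
$2\eta(\zeta_k+\zeta_l)\le16\eta<4\beta$. For $k,l\le m$, its distance from
$\lambda_0$ is at least $2\eta(\delta_m-4)$. Theorem~\ref{thmProfile}(a) now
gives~\eqref{far}. Every pairing assigns $\lambda_0$ to $R_{(1,1)}$, so the case
$m=1$ bounds $\mathcal E$.

(c) We have $\lambda_0\in R_{(k,l)}$ exactly when
$|\delta_k+\delta_l|\le\zeta_k+\zeta_l$. Fix $\varepsilon>0$. Since
$2\sum_k\zeta_k=s_0-s_n=O(\ln n)$, only $o(n)$ of the $\zeta_k$ exceed $\varepsilon$.
By Theorem~\ref{thmProfile}(b), the upper limit of the proportion is at most
$(\nu*\nu)([-2\varepsilon,2\varepsilon])$. This tends to zero with $\varepsilon$,
because $\nu$ has a density.
\end{proof}

\begin{remark}
The failure is not confined to a few nodes. Taking
$m=\lfloor\varepsilon n\rfloor$ in~\eqref{far} shows that, after enlargement by
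any fixed multiple of $\beta$, a positive proportion of the rectangles still
contains no eigenvalue for large $N$.

Larger patches do not remove it either. For every complex vector
$\mathsf v\ne0$ supported on the nodes with $k,l\le m$,
\[
\re\frac{\mathsf v^*(\mathsf A+\mathsf B)\mathsf v}{\mathsf v^*\mathsf P\mathsf v}
\ge\lambda_0+2\eta\delta_m .
\]
So the numerical range of this whole block obeys~\eqref{far}. Its distance from
the spectrum, divided by $\beta$, tends to infinity whenever $m^2=o(N)$.
\end{remark}

\begin{remark}
The example need not be convection-dominated. The P\'eclet number
of~\cite{GLPVZ} is $\Vert b\Vert\,{\rm diam}(\tau)/\Vert a\Vert=16\eta/\rho$. Choose
$\lambda_0=1$ and $\eta=1/(4\delta_1+16)$. Then $\frac12\le\rho\le\frac32$, and both
$\beta$ and the P\'eclet number are $O(1/\ln N)$. The extreme eigenvalues
$1\pm2\eta\delta_1$ of $\mathsf P^{-1}\mathsf A$ tend to $\frac32$ and $\frac12$.
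Nevertheless, adding $\mathsf P^{-1}\mathsf B$, whose norm tends to zero, moves
every eigenvalue to $1$.
\end{remark}

\begin{ex}
For small $n$, the vector $\delta$ is determined by nilpotency, monotonicity and
$\delta_{n+1-k}=-\delta_k$. The condition $\tr\mathsf T(\delta)^2=0$ gives
$\sum_k\delta_k^2=2(n-1)$. The remaining condition is
$\delta_1\delta_2+1=\delta_1$ for $n=4$, and
$(\delta_1\delta_2+1)^2+2=2\delta_1^2$ for $n=5$. The rounded values are:

\begin{center}
\begin{tabular}{c|ccc}
$n$&$\delta_1$&$\delta_2$&$\delta_1-\frac2{j_0}\ln n$\\
\hline
2&1.000&$-1.000$&0.42\\
3&1.414&0.000&0.50\\
4&1.684&0.406&0.53\\
5&1.885&0.668&0.55
\end{tabular}
\end{center}

For $n=3$, $\eta=1/\sqrt2$ and $\lambda_0=4$, Algorithm~1 gives $\rho=7-k-l$ on the
square with indices $k,l$, together with $c_{\rm p}=192$ and
$b=48\sqrt2\,(1,1)^T$. The eigenvalues of $\mathsf P^{-1}\mathsf A$ are
$2,3,3,4,4,4,5,5,6$, while all nine eigenvalues of
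$\mathsf P^{-1}(\mathsf A+\mathsf B)$ equal $4$. The rectangles
$R_{(1,1)}=[5,7]\times[-3,3]$ and $R_{(3,3)}=[1,3]\times[-3,3]$ contain none of them.
\end{ex}

\section{Conclusion}

The patch rectangles of~\cite{GLPVZ} cannot in general be paired with the
eigenvalues, even after enlargement by $o(\beta\ln N)$. This holds already for a
scalar equation with linear elements, a uniform mesh and constant convection.
For the family~\eqref{family}, the necessary and sufficient enlargement is
$(c_*\ln N+O(1))\beta$.

Three restrictions should be kept in mind. First, the result concerns the
pairing. In our example the spectrum does lie in the union of the rectangles.
Second, the data depend on the mesh. The scaling $c_{\rm p}\sim h^{-2}$ is that of
an implicit time step of size comparable to $h^2$, and we make no claim about
refinement for one fixed equation. Third, the extremal matrix is defective, so
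its one-point spectrum does not by itself imply fast convergence of GMRES.

We leave open whether Theorem~\ref{thmUp} holds with $C$ in place of $Cp$, that
is, uniformly for all real diagonals. We also do not know the best constant in
front of $\beta\ln N$ for general planar meshes and reference data. By
Theorem~\ref{thmFE}, it is at least $c_*$.

\end{document}
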